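# Alternating Projection, the Complement Property and Global Convergence with the Fewest Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many phaseless measurements the alternating projection algorithm needs in $\mathbb C^N$. It converges locally to every object, up to a global phase, if and only if the frame has the complement property. Hence $2N-1$ generic measurements suffice, and fewer never do. For the oversampled one-dimensional Fourier transform and arbitrary positive data, it converges from almost every initial point to a global minimizer of the amplitude error. Finally, we give explicit frames of $2N$ vectors for which it converges linearly to the true object from almost every initial point, for all objects outside an arbitrarily thin cone around a hyperplane. With fewer vectors, this is possible only for a null set of objects.

*Keywords: phase retrieval, alternating projection, complement property, global convergence, ptychography*

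## 1. Introduction

Detectors for X-rays, electrons and light record the intensity of a wave and lose its phase. Crystallography, diffractive imaging and ptychography therefore all rely on solving one problem: given an $M\times N$ matrix $S$, recover $\psi\in\mathbb C^N$, up to a global phase, from
$$a=|S\psi| .$$
The classical method is the alternating projection (AP) algorithm of Gerchberg and Saxton [8] and Fienup [6], also called error reduction. It projects in turn onto the vectors with amplitude $a$ and onto the range of $S$. The first set is not convex, so the iteration can stagnate away from the solution.

Marchesini, Tu and Wu [14, Theorems 3.16 and 3.18] studied generic frames with $M\ge4N-2$ and data without zero entries. They showed that the solution has a neighborhood free of other stagnation points, in which convergence to the solution is equivalent to the residuals tending to zero. Their count comes from the injectivity theorem of [2], and it drops to $4N-4$ by [5].

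Later work went in two directions. For general frames, the Łojasiewicz inequality gives convergence to a critical point, and local convergence to *some* vector that fits the data [1, 16, 17, 18]. That vector need not be the object. Chen, Fannjiang and Liu [4] obtained local linear convergence to the object under a spectral gap condition, which they verified for coded diffraction patterns.

Global guarantees have been sought mainly for Gaussian frames. After the analysis of a resampled variant in [15], Waldspurger [19] proved convergence for $M\ge CN$ with a spectral initialization, and for $M\ge CN^2$ with a random one. Zhang [21] lowered the latter to $N^{3/2}$, up to logarithms.

This paper has three main results. All are deterministic and concern the unmodified algorithm.

First, Theorem 3.6 shows that AP converges locally to every object **if and only if** the frame has the complement property. Thus the conclusions of [14] hold for every full spark frame with $M\ge2N-1$, with no injectivity and no restriction on zero entries, and this count is optimal. A corollary covers oversampled ptychographic frames, which are not generic.

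Second, Theorem 4.3 treats the one-dimensional Fourier transform with $M\ge2N-1$ samples. For any positive data, noisy or not, AP converges from almost every initial point to a **global** minimizer of the amplitude error. Such data do not determine the object.

Third, Theorem 4.7 shows that **the exact threshold for global convergence to the true object is $M=2N$**, in the following sense. For each $\epsilon>0$ we give an explicit frame of $2N$ vectors such that AP converges linearly to $S\psi$, up to phase, from almost every initial point, for every $\psi$ with $|\psi_0|\ge\epsilon\|\psi\|$. For each $M\ge2N$, a nonempty open set of frames does the same. For $M\le2N-1$ and any frame, the objects so recovered form a null set. To our knowledge, no earlier global guarantee for AP reaches this count. The frames are designed for the purpose, and we make no claim about typical Gaussian frames.

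Several ideas come from earlier work. Huang, Eldar and Sidiropoulos [10] exploited the hidden convexity of the one-dimensional Fourier problem. They also used a strong reference entry to recover an object from about $2N$ samples by convex programming. The algebra in Theorem 4.3 adapts the work of Legat, Yuan and Parrilo [12] on a quartic sum-of-squares objective. The principle that smooth descent methods avoid strict saddles is from [11]. AP is discontinuous, so Theorem 4.2 needs a separate argument. The lower bound in Theorem 4.7 rests on a theorem of Xu [20].

Section 2 fixes notation. Section 3 treats local convergence and ptychography, and Section 4 treats global convergence. Section 5 lists open problems.

## 2. Background and notations

### 2.1. Notation

Moduli, products and quotients of vectors are taken entry-wise. We write $\langle z,h\rangle=\sum_k\bar z_kh_k$. Real-linear maps are transposed with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$. For a nonzero $a\in\mathbb R^M$ with nonnegative entries and for $y\in\mathbb C^M$, put
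$$\mathbb T_a=\{z\in\mathbb C^M:|z|=a\},\qquad C_y=\{e^{it}y:t\in\mathbb R\}.$$
"Almost every" and "null" refer to Lebesgue measure. A *cone* is a set invariant under positive scaling.

### 2.2. Frames

Throughout, $N\ge2$. A *frame* is a matrix $S\in\mathbb C^{M\times N}$ of rank $N$, and $R_S$ is its range. We index objects as $\psi=(\psi_0,\dots,\psi_{N-1})$ and identify them with polynomials $\psi(x)=\sum_j\psi_jx^j$.

A frame is *injective* if $|S\psi|$ determines every $\psi$ up to a global phase. It is *full spark* if any $N$ of its rows are independent. It has the *complement property* [2] if, whenever its rows are split into two sets, one of the sets has rank $N$. Equivalently, no two nonzero vectors of $R_S$ have disjoint supports.

The complement property forces $M\ge2N-1$. It holds for every full spark frame with $M\ge2N-1$, and so for generic frames of that size.

## 3. The alternating projection algorithm and its local convergence

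### 3.1. The alternating projection algorithm

Let $P_S$ be the orthogonal projection onto $R_S$. As in [14], let $(P_az)_k=a_kz_k/|z_k|$ if $z_k\neq0$, and $(P_az)_k=a_k$ otherwise. From $\zeta^{(0)}\in R_S$, the algorithm computes
$$p^{(\ell)}=P_a\zeta^{(\ell)},\qquad \zeta^{(\ell+1)}=P_Sp^{(\ell)} .$$
Write $A=P_SP_a$ and $\rho(z)=\frac12\||z|-a\|^2$. The points of $R_S\cap\mathbb T_a$ are the *solutions*, and $\Theta_a=\{z\in R_S:Az=z\}$ is the *stagnation set*.

**Definition 3.1.** Let $y=S\psi\ne0$ and $a=|y|$. AP *converges locally at $y$* if it converges to a point of $C_y$ from every initial point in some neighborhood of $C_y$. AP *recovers $\psi$ globally* if it converges to a point of $C_y$ from almost every initial point in $R_S$. The convergence is *linear* if $\operatorname{dist}(\zeta^{(\ell)},C_y)=O(q^\ell)$ for some $q<1$.

### 3.2. Fundamental results

We use the Łojasiewicz inequality [13] in the following form. Let $g$ be real analytic on a compact real analytic submanifold of Euclidean space, and let $c\in\mathbb R$. Then there are $C>0$, $\delta\in(0,1]$ and $\theta\in(0,\frac12]$ such that
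$$|g-c|^{1-\theta}\le C\|\operatorname{grad}g\|\quad\text{wherever }|g-c|<\delta. \tag{3.1}$$

**Theorem 3.2** (Xu [20, Theorem 1.2]). *If $M\le2N-1$, then for every frame the objects that $|S\psi|$ determines up to a global phase form a null set.*

In brief, the normalized intensities define an analytic map $\mathbb{CP}^{N-1}\to\mathbb R^{2N-2}$. If its rank is everywhere deficient, almost every point lies in a fiber of positive dimension. Otherwise almost every point lies over a regular value, which has an even number of preimages.

The next lemma is known in substance [1, 16, 17, 18]. We prove the version we need.

**Lemma 3.3.** *Fix $S$ and $a$.*

(a) *The sequence $\zeta^{(\ell)}$ converges for every initial point.*

(b) *There are $\delta,C',\theta>0$ with the following property. If $\rho(\zeta^{(0)})<\delta$, then the limit $z$ is a solution, and $\|\zeta^{(\ell)}-z\|\le C'\rho(\zeta^{(\ell)})^\theta$ for all $\ell\ge 0$. Moreover $\rho(\zeta^{(\ell)})=O(\ell^{-1/2})$.*

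*Proof.* Let $g(p)=\frac12\|(I-P_S)p\|^2$ on $\mathbb T_a$. Put $g_\ell=g(p^{(\ell)})$ and $s_\ell=\|\zeta^{(\ell+1)}-\zeta^{(\ell)}\|$. By Pythagoras and the nearest point property of $P_a$,
$$\rho(\zeta^{(\ell)})=g_\ell+\tfrac12s_\ell^2,\qquad\rho(\zeta^{(\ell+1)})\le g_\ell. \tag{3.2}$$
So $g_\ell-g_{\ell+1}\ge\frac12s_{\ell+1}^2$. The Euclidean gradient of $g$ at $p^{(\ell)}$ is $p^{(\ell)}-\zeta^{(\ell+1)}$, and $p^{(\ell)}-\zeta^{(\ell)}$ is normal to $\mathbb T_a$. Hence $\|\operatorname{grad}g(p^{(\ell)})\|\le s_\ell$.

Let $c=\lim g_\ell$ and $e_\ell=g_\ell-c$. If $0<e_\ell<\delta$, concavity and (3.1) give $e_\ell^\theta-e_{\ell+1}^\theta\ge\theta s_{\ell+1}^2/(2Cs_\ell)$. Therefore
$$2s_{\ell+1}\le s_\ell+(2C/\theta)(e_\ell^\theta-e_{\ell+1}^\theta).$$
This also holds if $e_\ell=0$, since then $s_{\ell+1}=0$. Summing from any $L$ with $e_L<\delta$, we get
$$\sum_{\ell\ge L}s_\ell\le2s_L+(2C/\theta)e_L^\theta, \tag{3.3}$$
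which proves (a).

For (b), take the constants in (3.1) for the value $0$. Then $g_\ell\le g_\ell^{1-\theta}\le Cs_\ell$ for all $\ell$. Since $\sum s_\ell^2<\infty$ and $g_\ell$ is nonincreasing, $g_\ell=O(\ell^{-1/2})$ and $c=0$. Now apply (3.2) and (3.3). ∎

### 3.3. Some properties of the solution set

**Lemma 3.4.** *AP converges locally at $y$ if and only if some neighborhood of $C_y$ contains no solution outside $C_y$.*

*Proof.* Every solution is a fixed point, so the condition is necessary. By Lemma 3.3(b), an initial point close to $C_y$ leads to a solution close to $C_y$, so it is sufficient. ∎

The next lemma is an instance of a standard finiteness argument in algebraic geometry.

**Lemma 3.5.** *If $S$ has the complement property, then $R_S\cap\mathbb T_a$ is a finite union of circles $C_y$ for every $a$.*

*Proof.* The matrices of rank at most one form a complex algebraic cone $V\subset\mathbb C^{N\times N}$. Let $\Gamma(X)\in\mathbb C^M$ be the diagonal of $SXS^*$. The map $\Gamma$ is complex-linear, and $\Gamma(\psi\varphi^*)=(S\psi)\overline{(S\varphi)}$. By the complement property, $\Gamma$ has no zero on $V\setminus\{0\}$. Compactness then gives $\|X\|\le C\|\Gamma(X)\|$ on $V$.

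So $V\cap\Gamma^{-1}(a^2)$ is a bounded complex affine algebraic set, and such a set is finite. It contains $\psi\psi^*$ for every solution $S\psi$, and $\psi\psi^*$ determines $\psi$ up to phase. ∎

### 3.4. Local convergence of the AP algorithm

**Theorem 3.6.** *For any frame $S$, the following are equivalent.*

1. *$S$ has the complement property.*
2. *AP converges locally at every nonzero $y\in R_S$.*
3. *For every nonzero $y\in R_S$, the circle $C_y$ has a neighborhood $U$ with $U\cap\Theta_{|y|}=C_y$.*

*In particular, (2) and (3) hold for every full spark frame with $M\ge2N-1$, and they fail for every frame with $M\le2N-2$.*

*Proof.* Lemmas 3.4 and 3.5 show that (1) implies (2). A stagnation point generates a constant sequence, so (2) implies (3).

If (1) fails, take nonzero $z,z'\in R_S$ with disjoint supports, and let $y=z+z'$. For small $t\ne0$, the vector $z+e^{it}z'$ is a solution that is close to $y$ and not on $C_y$. So (3) fails. ∎

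By (3.2), both residuals and the step size tend to zero for initial points near $C_y$. Thus all four conditions in [14, Theorem 3.18] hold there. By Lemma 3.3(b), the error decays at least like a negative power of $\ell$.

Injectivity turns out to govern only the rate. Put $v_k=y_k/|y_k|$ when $y_k\neq0$, and define
$$Q_y(h)=\sum_{y_k\ne0}(\operatorname{Re}\bar v_kh_k)^2+\sum_{y_k=0}|h_k|^2,$$
$$\lambda(y)=\min\{Q_y(h):h\in R_S,\ \|h\|=1,\ \operatorname{Im}\langle y,h\rangle=0\}.$$
The following combines the spectral gap argument of [4] with the injectivity criterion of [3, Theorem 4], and allows zero entries.

**Proposition 3.7.** *For nonzero $y\in R_S$ and $a=|y|$,*
$$\limsup_{z\to C_y,\ z\in R_S\setminus C_y}\frac{\operatorname{dist}(Az,C_y)}{\operatorname{dist}(z,C_y)}=1-\lambda(y).$$
*In particular, convergence to $C_y$ is linear when $\lambda(y)>0$. Moreover, $\lambda(y)>0$ for all $y\neq0$ if and only if $S$ is injective.*

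*Proof.* Near $C_y$, the map $A$ is smooth and commutes with global phases. Its derivative at $y$ on $R_S$ is $P_S\Pi$, where $\Pi$ projects onto the tangent space of $\mathbb T_a$. This operator is symmetric and positive semidefinite, fixes $iy$, and has quadratic form $\|h\|^2-Q_y(h)$. We may assume that $y$ is the point of $C_y$ nearest to $z=y+h$, so that $\operatorname{Im}\langle y,h\rangle=0$. Then $\operatorname{dist}(Az,C_y)=\|P_S\Pi h\|+O(\|h\|^2)$, which gives the formula.

If $\lambda(y)=0$, a minimizer $h$ has $\operatorname{Re}(\bar yh)=0$ entry-wise, and hence $\langle y,h\rangle=0$. So $y+h$ and $y-h$ are independent and have equal moduli.

Conversely, suppose $|z|=|z'|$ with $z,z'\in R_S$ independent. Put $h=z-z'$ and $y=z+z'+ith$ with $t$ real. Then $\operatorname{Re}(\bar yh)=0$. For all but finitely many $t$, we have $y_k=0$ only where $h_k=0$. For such $t$, $Q_y(h)=0$ and $h\notin\mathbb R\,iy$, so $\lambda(y)=0$. ∎

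### 3.5. The ptychography imaging problem

As in [14], let $\psi$ be an image, $\omega$ a probe, and $\mathcal F$ the $m\times m$ discrete Fourier transform. The data are $|\mathcal F(\omega\,\psi(\cdot+x_i))|$ for $i=1,\dots,K$. Assume that the union of the windows $W_i=x_i+\operatorname{supp}\omega$ is the image grid. Form a graph on the windows that meet $\operatorname{supp}\psi$, joining $W_i$ and $W_j$ when $W_i\cap W_j\cap\operatorname{supp}\psi\ne\emptyset$.

**Corollary 3.8.** *Suppose that $\operatorname{supp}\omega$ lies in an $s\times s$ square with $m\ge2s-1$. Then, for every such probe and every $\psi\neq0$, AP converges locally at $S\psi$ if and only if this graph is connected.*

*Proof.* Take two nonzero images on $W_i$. Up to a monomial, the product of their transforms is a nonzero polynomial of degree at most $2s-2<m$ in each variable. It cannot vanish on the whole frequency grid. So each pattern has the complement property on $\mathbb C^{W_i}$.

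By Lemma 3.5, an image near $\psi$ with the same data equals $e^{it_i}\psi$ on each $W_i$. Adjacent windows have the same phase factor, so a connected graph leaves only a global phase. If the graph is disconnected, one component can be rotated alone. Apply Lemma 3.4. ∎

## 4. The stagnation set and global convergence

In this section all entries of $a$ are positive.

### 4.1. Stable stagnation points

**Definition 4.1.** A point $z\in\Theta_a$ is *stable* if it has no zero entry and, with $u=z/|z|$ and $w=a/|z|$,
$$\sum_kw_k(\operatorname{Im}\bar u_kh_k)^2\le\|h\|^2\qquad\text{for all }h\in R_S. \tag{4.1}$$

Condition (4.1) says that the Hessian of $\rho$, computed in [14], is positive semidefinite on $R_S$. A limit of AP may have zero entries, and there $A$ is discontinuous. We handle this by writing the iteration as a smooth implicit relation between consecutive phases.

**Theorem 4.2.** *Let $S$ be full spark with $M\ge2N-1$, and let $a$ be any positive vector. From almost every initial point, AP converges to a stable stagnation point.*

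*Proof. Step 1: the phases converge.* Let $\zeta^{(0)}\ne0$ and $z=\lim\zeta^{(\ell)}$. We have $\langle\zeta^{(0)},\zeta^{(1)}\rangle=\sum_ka_k|\zeta_k^{(0)}|>0$, and $\|\zeta^{(\ell+1)}\|^2=\|a\|^2-2g_\ell$ is nondecreasing. So $z\ne0$.

By full spark, $I=\{k:z_k=0\}$ has at most $N-1$ elements, and $P_S$ is injective on vectors supported in $I$. The entries of $p^{(\ell)}$ outside $I$ converge, and so does $P_Sp^{(\ell)}$. Hence $p^{(\ell)}$ converges to some $p\in\mathbb T_a$. It satisfies $z=P_Sp$ and $z/p\ge0$.

For such a limit pair $(z,p)$, put $u=p/a$ and define $B:\mathbb R^M\to R_S$ by $B\theta=P_S(iu\theta)$. Then $B^Th=\operatorname{Im}(\bar uh)$. Let
$$K=B^TB,\qquad\Lambda=\operatorname{diag}(z/p).$$
Suppose $K\preceq\Lambda$. Then $z_k/p_k\ge K_{kk}=(P_S)_{kk}>0$, so $z$ has no zero entry, $p=P_az$ and $z\in\Theta_a$. Also $\|\Lambda^{-1/2}B^T\|=\|B\Lambda^{-1/2}\|\le1$, which is (4.1). It remains to show that the pairs with $K\not\preceq\Lambda$ attract a null set. Fix such a pair.

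*Step 2: two sequences that stay near the pair.* Parametrize $\mathbb T_a$ near $p$ by $p(\theta)=pe^{i\theta/a}$, and put $F(\theta,\zeta)=\operatorname{Im}(\bar ue^{-i\theta/a}\zeta)$. An AP sequence with $p^{(\ell)}=p(\theta^{(\ell)})$ satisfies
$$F(\theta^{(0)},\zeta^{(0)})=0,\qquad F\big(\theta^{(\ell+1)},P_Sp(\theta^{(\ell)})\big)=0.$$
The derivative of $F$ at $(0,z)$ is $(\theta,h)\mapsto B^Th-\Lambda\theta$. The derivative of $P_Sp(\theta)$ at $0$ is $B$.

Given $\eta>0$, the mean value inequality gives an open neighborhood $W$ of $(z,p)$ in $R_S\times\mathbb T_a$ with the following property. Take two sequences $(\zeta^{(\ell)},p^{(\ell)})$ that stay in $W$ for all $\ell\geq 0$. Let $h$ be the difference of their initial points, and $d_\ell$ the difference of their $\theta^{(\ell)}$. Then $d_\ell$ is bounded, and
$$\|B^Th-\Lambda d_0\|\le\eta(\|h\|+\|d_0\|), \tag{4.2}$$
$$\|Kd_\ell-\Lambda d_{\ell+1}\|\le\eta(\|d_\ell\|+\|d_{\ell+1}\|). \tag{4.3}$$

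A vector in $\ker\Lambda$ is supported in $I$, where $B$ is injective. So $K+\Lambda\succ0$, and there is an invertible $J$ with
$$J^TKJ=\operatorname{diag}(\kappa_j),\qquad J^T\Lambda J=\operatorname{diag}(1-\kappa_j),\qquad0\le\kappa_j\le1.$$
Replace $d_\ell,B,K,\Lambda$ by $J^{-1}d_\ell,BJ,J^TKJ,J^T\Lambda J$. Then (4.2) and (4.3) hold with $O(\eta)$ in place of $\eta$. The implied constants, here and below, depend only on the pair.

Some $\kappa_j$ exceeds $\frac12$. Let $\kappa$ be the smallest such value. Split vectors as $d=d^++d^-$, according to $\kappa_j>\frac12$ or $\kappa_j\le\frac12$. By (4.3),
$$2\kappa\|d_\ell^+\|\le\|d_{\ell+1}^+\|+O(\eta)(\|d_\ell\|+\|d_{\ell+1}\|),$$
$$\|d_{\ell+1}^-\|\le\|d_\ell^-\|+O(\eta)(\|d_\ell\|+\|d_{\ell+1}\|).$$
Put $\sigma=\kappa+\frac12\in(1,2\kappa)$ and $X^\pm=\sum_\ell\sigma^{-\ell}\|d_\ell^\pm\|<\infty$. Summing with these weights gives
$$(2\kappa-\sigma)X^+\le O(\eta)(X^++X^-),\qquad(\sigma-1)X^-\le\sigma\|d_0^-\|+O(\eta)(X^++X^-).$$
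For small $\eta$, it follows that $\|d_0^+\|\le X^+=O(\eta)\|d_0^-\|$. The minus part of (4.2) now gives $\|d_0\|=O(\|h\|)$. The plus part then gives
$$\|(B^Th)^+\|=O(\eta)\|h\|.$$
Choose $j$ with $\kappa_j=\kappa$, and let $b=Be_j\neq0$. If $h=tb$ with $t$ real, then $(B^Th)_j=t\kappa$. For small $\eta$ this forces $t=0$. Fix such an $\eta$.

Let $E_W$ be the Borel set of initial points whose sequences stay in $W$. It meets each real line parallel to $b$ at most once, so it is null by Fubini's theorem. Positive scaling of $\zeta^{(0)}$ changes no other term of the sequence, and $W$ is open. Hence the cone generated by $E_W$ is the union of the positive rational dilates of $E_W$, and it is null too.

*Step 3: preimages of null cones are null cones.* Let $\Omega\subset R_S$ be the set of vectors without zero entries. It is open, connected and of full measure. By Lemma 3.5, the fibers of $z\mapsto|z|^2$ on $\Omega$ are one-dimensional. By the constant rank theorem, the derivative $h\mapsto2\operatorname{Re}(\bar zh)$ therefore has kernel $\mathbb R\,iz$ at some $z\in\Omega$.

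At this $z$, the derivative $DA(z)$ is symmetric, and its quadratic form is the left side of (4.1). So its kernel is $\mathbb Rz$ and its range is the real orthogonal complement of $z$. Since $\operatorname{Re}\langle z,Az\rangle>0$, the map $\tilde A(z)=\|z\|Az$ has an invertible derivative there.

By analyticity, $\tilde A$ is a local diffeomorphism on an open set of full measure. So preimages of null sets under $\tilde A$ are null. If $E$ is a cone, then $A^{-1}(E)$ is a cone that agrees with $\tilde A^{-1}(E)$ away from $0$. This proves the claim.

Finally, countably many of the neighborhoods $W$ cover all pairs with $K\not\preceq\Lambda$. A sequence converging to such a pair has $\zeta^{(L)}\in E_W$ for one of these $W$ and some $L$. By Steps 2 and 3, its initial point lies in a fixed countable union of null sets. ∎

### 4.2. The oversampled Fourier transform

A *Fourier frame* has rows $\psi\mapsto c_k\psi(e^{it_k})$, with $c_k>0$ and distinct $t_k\in[0,2\pi)$. It is full spark by Vandermonde's formula. With equal weights and equally spaced $t_k$, AP is Fienup's error reduction for a complex signal supported in an interval of length $N$.

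**Theorem 4.3.** *Let $S$ be a Fourier frame with $M\ge2N-1$, and let $a$ be any positive vector. Every stable stagnation point minimizes $\rho$ on $R_S$. Hence AP converges from almost every initial point to a global minimizer.*

*If $a=|S\psi|$, this limit is a solution. For almost every $\psi$, the convergence to it is linear.*

*Proof.* Let $n=N-1$, and let $\mathcal H_d$ be the space of complex binary forms of degree $d$. A bar on a form conjugates its coefficients. The map $\psi\mapsto\sum_j\psi_j(X+iY)^j(X-iY)^{n-j}$ identifies $\mathbb C^N$ with $\mathcal H_n$. Up to a unimodular factor, which we may discard, the $k$-th row is evaluation at the real point
$$\xi_k=c_k^{1/n}\big(\cos\tfrac{t_k}2,\sin\tfrac{t_k}2\big).$$

We use Bézout's identity: if $E_1,E_2$ are coprime and $m\ge\deg E_1+\deg E_2$, then every form of degree $m$ is $E_1H_1+E_2H_2$ for some forms $H_1,H_2$. This follows by counting dimensions, since the kernel of this map consists of the multiples of $(E_2,-E_1)$.

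Let $z=(F(\xi_k))_k$ be stable, with $u$ and $w$ as in (4.1). Define
$$L(H)=\sum_k(1-w_k)H(\xi_k),\qquad H\in\mathcal H_{2n}.$$
Stagnation means that $(1-w)z\perp R_S$. Together with (4.1), this gives, for all $H\in\mathcal H_n$,
$$L(FH)=L(\bar FH)=0, \tag{4.4}$$
$$\mathcal Q(H):=L(H\bar H)+\sum_kw_k\big(\operatorname{Re}\bar u_kH(\xi_k)\big)^2\ge0. \tag{4.5}$$
We claim that $L(H\bar H)\ge0$ for all $H\in\mathcal H_n$.

Write $F=GE$, where $G=\gcd(F,\bar F)$ is real of degree $d$. Then $E$ and $\bar E$ are coprime. For real $r\in\mathcal H_d$ and $H=irE$, the form $\bar FH=irGE\bar E$ is imaginary at real points. So each term of the sum in (4.5) vanishes, and
$$\mathcal Q(irE)=L(r^2E\bar E)\ge0. \tag{4.6}$$
By (4.4) and Bézout's identity, $L$ vanishes on all multiples of $G$. Let $D$ be a nonzero real form of least degree such that $L$ vanishes on all multiples of $D$. Then $\deg D\le d$.

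We show that $D$ and $E$ are coprime. Suppose that they share a linear factor $f$. Since $E$ and $\bar E$ are coprime, $f$ and $\bar f$ are not proportional. So $D=f\bar fD'$ with $D'$ real. Let $r\in\mathcal H_d$ be $D'$ times a monomial. Then $D$ divides $r^2E\bar E$, so $\mathcal Q(irE)=0$.

As $\mathcal Q$ is positive semidefinite, $irE$ lies in its kernel. Polarizing (4.5) gives $\operatorname{Re}L(irE\bar H)=0$ for all $H\in\mathcal H_n$. Replacing $H$ by $iH$ and conjugating, we get $L(rEH)=L(r\bar EH)=0$ for all $H$. By Bézout's identity, $L$ vanishes on all multiples of $r$. Varying the monomial, $L$ vanishes on all multiples of $D'$. This contradicts the choice of $D$.

Since $n\ge\deg E+\deg D$, every $H\in\mathcal H_n$ is now congruent modulo $D$ to $(r_1+ir_2)E$, with $r_1,r_2\in\mathcal H_d$ real. By (4.6),
$$L(H\bar H)=L(r_1^2E\bar E)+L(r_2^2E\bar E)\ge0,$$
as claimed.

For $h=(H(\xi_k))_k$ we have $2a_k|h_k|\le w_k|h_k|^2+a_k|z_k|$. Therefore
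$$2\rho(h)\ge L(H\bar H)+\sum_k(a_k^2-a_k|z_k|),$$
with equality at $h=z$. Since $L(F\bar F)=0$, we get $\rho(h)\ge\rho(z)$. Theorem 4.2 then gives the convergence.

For the rate, let $F_0$ be the form of the true object. For almost every $\psi$, the data are positive and $F_0\bar F_0$ has no repeated factor. A form of degree $2n$ is determined by its values at the $M\ge2n+1$ points $\xi_k$. So any solution $z=(F(\xi_k))_k$ has $F\bar F=F_0\bar F_0$, and $F,\bar F$ are coprime. If $Q_z$ vanishes at $H$, then $\bar FH+F\bar H=0$, and hence $H\in\mathbb R\,iF$. Thus $\lambda(z)>0$, and Proposition 3.7 applies. ∎

### 4.3. Global recovery from $2N$ measurements

Call a pair $(S,\psi)$ *good* if $y=S\psi$ has no zero entry, $\lambda(y)>0$, and every stable stagnation point for $a=|y|$ lies on $C_y$. If the pair is good and $S$ is full spark with $M\ge2N-1$, then AP recovers $\psi$ globally and linearly, by Theorem 4.2 and Proposition 3.7.

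**Lemma 4.4.** *For nonzero complex numbers $y$ and $z=y+h$,*
$$\operatorname{Re}\Big[\bar h\Big(z-|y|\frac z{|z|}\Big)\Big]\ge\frac14\Big(\operatorname{Re}\frac{\bar yh}{|y|}\Big)^2-\frac{3|h|^4}{|y|^2}.$$

*Proof.* We may take $y=1$. Write $z=ru$ with $r=|z|$. The left side equals
$$(r-1)^2+(r-1)(1-\operatorname{Re}u), \tag{4.7}$$
which is at least $\frac12(r-1)^2-\frac12(1-\operatorname{Re}u)^2$. Since $|u-1|\le2|h|$, we have $1-\operatorname{Re}u\le2|h|^2$. Since $0\le r-1-\operatorname{Re}h\le\frac12|h|^2$, we have $(r-1)^2\ge\frac12(\operatorname{Re}h)^2-\frac14|h|^4$. Combining these bounds proves the lemma. ∎

**Lemma 4.5.** *The good pairs form an open set.*

*Proof.* The first two conditions are open, because $\lambda$ is continuous on pairs for which $S\psi$ has no zero entry. Suppose that $(S^j,\psi^j)$ tends to a good pair, and that each has a stable stagnation point $z^j\notin C_{y^j}$, where $y^j=S^j\psi^j$.

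Testing (4.1) with $h=P_S(iu_ke_k)$ shows that every stable point satisfies $|z_k|\ge(P_S)_{kk}a_k$. So the entries of $z^j$ stay away from zero, and $\|z^j\|\le\|y^j\|$. Every limit point of $z^j$ is therefore a stable stagnation point of the good pair.

It follows that $\delta_j=\operatorname{dist}(z^j,C_{y^j})$ is positive and tends to $0$. Let $h^j$ be $z^j$ minus its nearest point on $C_{y^j}$. Stagnation and Lemma 4.4 give
$$0=\operatorname{Re}\langle h^j,z^j-P_{|y^j|}z^j\rangle\ge\tfrac14\lambda(y^j)\delta_j^2-3\delta_j^4/\min_k|y_k^j|^2 .$$
This is impossible for large $j$. ∎

We now define the frame. Put
$$\omega=e^{i\pi/N},\qquad\beta=(100N)^{-3},\qquad\tau=(100N)^{-7},$$
and let $S_0\psi$ consist of the $2N$ numbers
$$\psi(0),\qquad\frac{\psi(\omega^{2j})}{\sqrt N}\quad(0\le j\le N-1),\qquad\sqrt{\frac\beta N}\,\psi(\omega^{2j+1})\quad(0\le j\le N-2).$$
The nodes are distinct, so $S_0$ is full spark. Its layout, a basis together with the sum of its vectors and $N-1$ further vectors, resembles Finkelstein's construction for almost-everywhere uniqueness [7].

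The idea is as follows. The value $\psi(0)$ is the mean of the even samples. When $\psi$ is nearly constant, the triangle inequality for this mean is nearly an equality, which forces the phases to align. The odd samples remove the remaining degeneracy, and their weight is too small to create other stable points.

**Proposition 4.6.** *If $\psi_0\ne0$ and $\sum_{j\ge1}|\psi_j|\le\tau|\psi_0|$, then $(S_0,\psi)$ is good.*

*Proof.* Normalize $\psi_0=1$, so that $|\psi-1|\le\tau$ on the unit circle. In particular, $y=S_0\psi$ has no zero entry.

Let $\mathsf E$ be $1/N$ times the sum over the even nodes, and $\mathsf E'$ be $1/N$ times the sum over the $N-1$ odd nodes in use. For a polynomial $h$ of degree less than $N$, with coefficient norm $\|h\|$,
$$\mathsf Eh=h(0),\qquad\mathsf E'|h|^2\le\mathsf E|h|^2=\|h\|^2,\qquad\max_{|x|=1}|h(x)|\le\sqrt N\|h\| .$$

*Step 1: nondegeneracy.* Suppose that $h(0)$ is real, and put $f_k=\operatorname{Re}h(\omega^k)$ for $0\le k<2N$. Then $\frac1N\sum f_k^2=\|h\|^2+h(0)^2$ and $\sum(-1)^kf_k=0$. The second identity gives $f_{2N-1}^2\le(2N-1)\sum_{k<2N-1}f_k^2$. Therefore
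$$(\mathsf E+\mathsf E')(\operatorname{Re}h)^2\ge\frac{\|h\|^2}{2N}. \tag{4.8}$$
Let $v=\psi/|\psi|$. Since $|v-1|\le2\tau$, we have $(\operatorname{Re}\bar vh)^2\ge\frac12(\operatorname{Re}h)^2-4\tau^2|h|^2$. Hence
$$(\mathsf E+\beta\mathsf E')(\operatorname{Re}\bar vh)^2\ge\frac{\beta\|h\|^2}{8N}. \tag{4.9}$$
Every polynomial is a real multiple of $i\psi$ plus one with real constant term. So $\lambda(y)>0$.

*Step 2: the stagnation equations.* Let $S_0\varphi$ be a stable stagnation point, rotated so that $\varphi(0)>0$. Put $h=\varphi-1$ and $\mu=1-\varphi(0)$. At the nodes on the circle, write $\varphi=ru$ with $r=|\varphi|$. Stagnation says that, for all polynomials $\chi$ of degree less than $N$,
$$-\mu\,\overline{\chi(0)}+(\mathsf E+\beta\mathsf E')\big[\bar\chi\,(r-|\psi|)u\big]=0. \tag{4.10}$$
The values of $\chi$ at the even nodes are arbitrary, and $\chi(0)=\mathsf E\chi$. Hence
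$$(r-1)u=\mu-g\quad\text{at the even nodes}, \tag{4.11}$$
where $g$ is defined by
$$\mathsf E[\bar\chi g]=\beta\mathsf E'[\bar\chi(r-1)u]+(\mathsf E+\beta\mathsf E')[\bar\chi(1-|\psi|)u].$$
Since $|r-1|\le|h|$, the Cauchy–Schwarz inequality gives
$$(\mathsf E|g|^2)^{1/2}\le\gamma:=\beta\|h\|+2\tau .$$
In particular $|g|\le\sqrt N\gamma$ at each even node.

Put $d=(\mathsf E|u-1|^2)^{1/2}$. Then $d^2=2\mathsf E(1-\operatorname{Re}u)$ and $d\le\min(2,2\|h\|)$. By (4.11), $h=(u-1)+\mu-g$ at the even nodes. Averaging and using $\mathsf Eh=-\mu$ gives $2\mu=\frac12d^2+\operatorname{Re}\mathsf Eg$. Consequently $\|h\|\le d+|\mu|+\gamma\le\frac32(d+\gamma)$, and
$$|\mu-d^2/4|\le\gamma/2,\qquad\|h\|\le2d+4\tau,\qquad\gamma\le2\beta d+3\tau. \tag{4.12}$$

*Step 3: $\operatorname{Re}u>0$ at every even node.* Suppose that $\operatorname{Re}u(x)\le0$ at an even node $x$. Then $d^2\ge2/N$, and (4.12) gives $\sqrt N\gamma\le d^2/100$. So $\mu>0$ and $\operatorname{Re}(\mu-g(x))\ge d^2/5$. By (4.11),
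$$1-r(x)\ge\frac{d^2}5\ge\frac2{5N},\qquad|\operatorname{Im}u(x)|\le\frac1{20}.$$
Let $\chi$ equal $iu(x)$ at $x$ and $0$ at the other even nodes, so that $\chi(0)=iu(x)/N$. Test (4.1) with $S_0\chi$, keeping on the left only the nodes $x$ and $0$. The weight at $0$ is $1/\varphi(0)>1$, so
$$\frac{1-\tau}{Nr(x)}+\frac{(\operatorname{Re}u(x))^2}{N^2}\le\frac1{N^2}+\frac{1+\beta}N .$$
This yields $(1-\tau)(1+\frac2{5N})\le1+\beta+\frac1{400N}$, which is false.

*Step 4: $h$ is small.* By Step 3, $|u-1|^2\le2(\operatorname{Im}u)^2$ at the even nodes. Multiplying (4.11) by $\bar u$ and taking imaginary parts gives $|\mu||\operatorname{Im}u|\le|g|$. So $|\mu|d\le\sqrt2\gamma$. By (4.12) and $d\le2$,
$$d^3\le4|\mu|d+2\gamma d\le10\gamma\le20\beta d+30\tau .$$
Thus $d\le7\sqrt\beta$ and $\|h\|\le15\sqrt\beta$.

To improve this bound, let $m=\operatorname{Re}[\bar h(r-1)u]$, which is the expression (4.7). Taking $\chi=h$ in (4.10) gives
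$$\mu^2+\beta(\mathsf E+\mathsf E')m+(1-\beta)\mathsf Em\le2\tau\|h\| .$$
By Lemma 4.4 and (4.8),
$$(\mathsf E+\mathsf E')m\ge\frac{\|h\|^2}{8N}-6N\|h\|^4 .$$
At the even nodes, $r-1=\mu\operatorname{Re}u-\operatorname{Re}(\bar ug)\ge-2\sqrt N\gamma$, because $\mu\ge-\gamma/2$ and $0<\operatorname{Re}u\le 1$. So (4.7) gives $\mathsf Em\ge-\sqrt N\gamma d^2\ge-4\sqrt N\gamma\|h\|^2$. Altogether,
$$2\tau\|h\|\ge\beta\|h\|^2\Big(\frac1{8N}-6N\|h\|^2-4\sqrt N\|h\|-\frac{8\sqrt N\tau}\beta\Big)\ge\frac{\beta\|h\|^2}{20N}.$$
The last inequality uses $\|h\|\le15\sqrt\beta=0.015\,N^{-3/2}$. Hence $\|h\|\le40N\tau/\beta=0.4\beta$.

*Step 5: conclusion.* Let $\chi=\varphi-\psi$. Then $\chi(0)=-\mu$ is real, and $\|\chi\|\le\|h\|+\tau\le\beta$. Insert $\chi$ in (4.10), take real parts, and apply Lemma 4.4 and (4.9):
$$0\ge\frac{\beta\|\chi\|^2}{32N}-4N\|\chi\|^4\ge\beta\|\chi\|^2\Big(\frac1{32N}-4N\beta\Big).$$
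The last factor is positive, so $\varphi=\psi$. ∎

For $0<\epsilon<1$, let $S_\epsilon$ be $S_0$ with its first column multiplied by $\sqrt N/(\epsilon\tau)$. This amplifies the entry $\psi_0$, which acts as a reference. Its value need not be known.

**Theorem 4.7.** *Let $N\ge2$ and $0<\epsilon<1$.*

(a) *With the frame $S_\epsilon$ of $2N$ vectors, AP recovers globally every nonzero $\psi$ with $|\psi_0|\ge\epsilon\|\psi\|$, and the convergence is linear. The excluded objects occupy a fraction at most $(N-1)\epsilon^2$ of the unit sphere.*

(b) *For every $M\ge2N$, the same conclusion holds for all frames in a nonempty open subset of $\mathbb C^{M\times N}$.*

(c) *For $M\le2N-1$ and every frame, the objects that AP recovers globally form a null set.*

(d) *If $S$ has the complement property and is not injective, then global recovery fails on a nonempty open set of objects.*

*Proof.* (a) The frames $S_\epsilon$ and $S_0$ have the same range. Also $S_\epsilon\psi=S_0\tilde\psi$, where $\tilde\psi$ is $\psi$ with its first entry amplified. We have
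$$\sum_{j\ge1}|\tilde\psi_j|\le\sqrt N\|\psi\|\le\tau|\tilde\psi_0| .$$
So $(S_\epsilon,\psi)$ is good by Proposition 4.6, and Theorem 4.2 and Proposition 3.7 apply. The excluded fraction is $1-(1-\epsilon^2)^{N-1}\le(N-1)\epsilon^2$.

(b) Replace one row of $S_\epsilon$ by $q=M-2N+1$ copies of itself, each divided by $\sqrt q$. In terms of objects, this changes neither the stagnation equations, nor (4.1), nor $\lambda$. So the new frame forms a good pair with each point of the compact set $\{\|\psi\|=1,\ |\psi_0|\ge\epsilon\}$. By Lemma 4.5 and compactness, so do all frames in an open neighborhood of it. The full spark frames in this neighborhood form the required set.

(c) By Theorem 3.2, for almost every $\psi$ there is a solution $y'\notin C_{S\psi}$. By Lemma 3.3(b), all initial points sufficiently near $y'$ have limits near $y'$, and hence off $C_{S\psi}$.

(d) Take solutions $y,y'$ on different circles for the same $a$. By Lemma 3.5, there is $r>0$ such that every solution within distance $2r$ of $C_{y'}$ lies on $C_{y'}$. On the shell
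$$\{z\in R_S:r\le\operatorname{dist}(z,C_{y'})\le2r\},$$
the residual $\||z|-a\|$ has a positive minimum $m$. Let $\delta=\min(m,r)/3$.

Take any $\tilde y\in R_S$ with $\|\tilde y-y\|<\delta$, and run AP with the data $|\tilde y|$ from any point within $\delta$ of $y'$. By (3.2), all residuals $\||\zeta^{(\ell)}|-|\tilde y|\|$ and all steps are smaller than $2\delta$. So $\||\zeta^{(\ell)}|-a\|<m$, and the iterates can neither enter the shell nor jump across it. They stay within $r$ of $C_{y'}$, whereas $C_{\tilde y}$ is at distance more than $2r-\delta$ from $C_{y'}$. ∎

*Remark.* Injectivity requires $M\ge4N-O(\log N)$ [9]. By (d), for full spark frames below that size, the exceptional set in (a) and (b) cannot be made null.

## 5. Conclusions

Local convergence of AP to every object is equivalent to the complement property, so it needs exactly $2N-1$ measurements. With that many one-dimensional Fourier samples, AP already reaches a global minimizer from almost every initial point. Global convergence to the true object, for all but an arbitrarily small fraction of objects, needs exactly $2N$ measurements.

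Three questions remain. First, our rates are asymptotic, and we do not bound the time spent near unstable stagnation points. Second, the parameters $\beta^{-1}$ and $\tau^{-1}$ are polynomial in $N$ but too large for practice, and we do not know the threshold for well-conditioned frames. Third, the least $M$ for which a single frame gives global recovery of every object is unknown.
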